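\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Hp}{H^p(\mu)}
\newcommand{\bound}{\mathcal{B}}
\newcommand{\wce}{\mathrm{wce}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{Poincar\'e quadrature for $\Hp$ on a compact interval:\\ a sharp threshold for total positivity\\ and a lower bound on the number of nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\mu$ be a probability distribution on $[a,b]$ with a positive, continuous and piecewise $C^1$ density. Roustant, L\"uthen and Gamboa showed that the first $2n$ Mercer eigenfunctions of $H^1(\mu)$ are integrated exactly by a rule with $n$ nodes and positive weights, the Poincar\'e quadrature. We study how far this extends to $\Hp$ with its usual norm.
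For every $p\ge2$, we prove that the kernel of $\Hp$ is totally positive for all such $\mu$ if and only if $b-a\le 2$. We also prove that the Poincar\'e quadrature exists and is unique whenever $p\le2$ or $b-a\le2$, and that its worst-case error then has the optimal order $n^{-p}$.\\
For $p\ge3$, the construction breaks down on long intervals. If $s\ge1$ is an integer, $b-a>4s$ and $M\ge s+2$, there is a polynomial density for which every rule with positive weights that is exact on the first $M+1$ eigenfunctions has at least $\lfloor (M+s)/2\rfloor+1$ nodes. Thus the Poincar\'e quadrature can fail to exist as soon as $b-a>4$. When $M\ge3$ and $b-a>4(M-2)$, as many as $M$ nodes can be needed, which is the largest number that convexity allows.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Motivation.}
\citet{RLG} proposed a way to integrate functions of the weighted Sobolev space $H^1(\mu)$ with few evaluations. The Mercer eigenfunctions of this space solve a Sturm--Liouville problem, so they form a Tchebychev system ($T$-system). As a consequence, $n$ nodes with positive weights suffice to integrate the first $2n$ of them exactly. The resulting \emph{Poincar\'e quadrature} exists on every compact interval and for every density in their class. Integrands often have more than one derivative, and we ask how far the construction can be carried along the scale of spaces $\Hp$.

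\paragraph{Problem considered.}
As in \citet{RLG}, let $\bound$ be the set of probability distributions on $[a,b]$ whose density is positive, continuous and piecewise $C^1$. For $\mu\in\bound$ and an integer $p\ge1$, we equip $\Hp$ with its usual norm,
\begin{equation}\label{eq:norm}
\Vert f\Vert_{\Hp}^2=\sum_{k=0}^p\int_a^b f^{(k)}(x)^2\,d\mu(x).
\end{equation}
Let $K$ be its reproducing kernel, let $\varphi_0=1,\varphi_1,\dots$ be the eigenfunctions of $K$ in $L^2(\mu)$, and let $\Ha_M=\spn(\varphi_0,\dots,\varphi_M)$. We denote by $N(M)$ the smallest number of nodes of a quadrature with positive weights that is exact on $\Ha_M$. For $p=1$, the Poincar\'e quadrature gives $N(2n-1)=n$. Without any structure, convexity only gives $N(M)\le M$.

\paragraph{A threshold for total positivity.}
The case $p=1$ rests on the total positivity of $K$, which comes from the product form of a second-order Green function. This argument is specific to $p=1$. Nevertheless, we prove that for every $p\ge2$,
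$$K\text{ is totally positive for all }\mu\in\bound\quad\Longleftrightarrow\quad b-a\le2$$
(Theorems~\ref{thm:TP} and~\ref{thm:sharp}). The threshold does not depend on $p$, and the standard intervals $[0,1]$ and $[-1,1]$ satisfy it. On any longer interval, $K$ even takes negative values for some $\mu$.

\paragraph{Poincar\'e quadrature of higher order.}
If $b-a\le2$, it follows that the eigenfunctions form a $T$-system for all $p$ and all $\mu\in\bound$. For $p=2$ this remains true on every interval. In these cases the Poincar\'e quadrature exists and is unique, and its worst-case error has the optimal order $n^{-p}$ (Section~\ref{sec:quad}).

\paragraph{Lower bound on the number of nodes.}
The order $p=2$ is the last one for which the construction works on all intervals. For $p\ge3$, $s\ge1$, $b-a>4s$ and $M\ge s+2$, we construct $\mu\in\bound$, depending on these parameters, such that
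$$N(M)\ge\left\lfloor\frac{M+s}{2}\right\rfloor+1$$
(Theorem~\ref{thm:lower}). The choice $s=1$ shows that the Poincar\'e quadrature need not exist. The choice $s=M-2$ gives $N(M)=M$, so that the factor two gained by Gaussian quadrature is entirely lost. The following table summarizes the results for each $p\ge3$.
\begin{center}
\begin{tabular}{lll}
\hline
Property & True for all $\mu\in\bound$ if & False for some $\mu\in\bound$ if\\
\hline
$K$ is totally positive & $b-a\le2$ & $b-a>2$\\
$(\varphi_m)$ is a $T$-system & $b-a\le2$ & $b-a>2\sqrt2$\\
$N(2n-1)=n$, for a given $n\ge2$ & $b-a\le2$ & $b-a>4$\\
\hline
\end{tabular}
\end{center}
We do not determine the exact critical lengths in the last two rows.

\paragraph{Links with literature.}
The passage from total positivity to $T$-systems of eigenfunctions is due to \citet{Kellogg} and \citet{GK}. Total positivity of Green functions is classical for operators given as products of first-order factors, under sign conditions at the boundary \citep{Karlin68,Karlin71}. The operator associated with~\eqref{eq:norm} is instead a sum of $p+1$ terms. In order four ($p=2$), the middle term can be removed by a change of variable \citep{LN}, and the $T$-system property for $p=2$ should be regarded as belonging to that theory. Also in order four, \citet{Vladimirov} relates sign-regularity to the positivity of the Green function. In higher order, \citet{CS} characterize Green functions of constant sign by eigenvalues of auxiliary problems, which depend on the coefficients. We know of no earlier sharp condition for~\eqref{eq:norm} that is uniform in the density and in the order.

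In kernel quadrature, strong forms of total positivity are used as an assumption \citep{Oettershagen,KKS}. Positive rules of optimal order with $O(n)$ nodes are known in much more general settings \citep{Brandolini,NSU}. Our concern is the exact number of nodes.

\paragraph{Paper organization.}
Section~\ref{sec:background} collects the classical facts that we use. Section~\ref{sec:TP} proves total positivity, and Section~\ref{sec:quad} applies it to quadrature. Section~\ref{sec:long} contains the counterexamples and the lower bound.

\section{Background}\label{sec:background}

We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the scalar product and the norm of $L^2(\mu)$, and $\Pi_d$ for the polynomials of degree at most $d$.

\subsection{Spectral decomposition of $\Hp$}

Given positive numbers $\gamma=(\gamma_0,\dots,\gamma_p)$ and $d\le p$, we set
$$\langle f,g\rangle_d=\sum_{k=0}^d\gamma_k\langle f^{(k)},g^{(k)}\rangle .$$
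For $\mu\in\bound$, the scalar product $\langle\cdot,\cdot\rangle_p$ is equivalent to that of $H^p(a,b)$. Hence it has a continuous reproducing kernel $K_\gamma$. The kernel $K$ corresponds to $\gamma=(1,\dots,1)$. By compactness of the Sobolev embedding, the problem
\begin{equation}\label{eq:spectral}
\sum_{k=1}^p\langle\varphi^{(k)},g^{(k)}\rangle=\lambda\langle\varphi,g\rangle\qquad\forall g\in\Hp
\end{equation}
has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, given by the min-max principle. We call \emph{Mercer basis} any corresponding orthonormal basis $(\varphi_m)$ of $L^2(\mu)$ with $\varphi_0=1$. If $\gamma=(\gamma_0,1,\dots,1)$, Mercer's theorem gives the uniformly convergent expansion
\begin{equation}\label{eq:Mercer}
K_\gamma(x,y)=\sum_{m\ge0}\frac{\varphi_m(x)\varphi_m(y)}{\gamma_0+\lambda_m}.
\end{equation}
In particular, changing $\gamma_0$ does not change the eigenfunctions.

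\subsection{Total positivity}

\begin{defi}[Total positivity, $T$-systems]
A kernel $G$ is \emph{totally positive} if $\det(G(x_i,y_j))\ge0$ for all $n$, all $x_1<\dots<x_n$ and all $y_1<\dots<y_n$. A finite family of functions $(u_i)$ is totally positive if $(i,t)\mapsto u_i(t)$ is. A sequence $(u_m)_{m\ge0}$ of continuous functions is a \emph{$T$-system} if $\det(u_{i-1}(x_j))_{1\le i,j\le n}\neq0$ for all $n$ and all $a\le x_1<\dots<x_n\le b$.
\end{defi}

The last determinants can be made positive by changing the signs of the $u_m$. We use three standard facts \citep{Karlin68,Pinkus}. The first is the Cauchy--Binet formula, for sums and for integrals. The second is that all minors of the Gaussian kernel are positive. The third is Fekete's criterion: if all minors of a matrix on consecutive rows and consecutive columns are positive, then all its minors are positive.

\subsection{Quadrature with positive weights}

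We identify a quadrature with the measure $\nu=\sum_iw_i\delta_{x_i}$, and call it \emph{positive} if all $w_i>0$. It is \emph{exact} on a space if $\int f\,d\nu=\int f\,d\mu$ for all $f$ in that space. Its worst-case error is
$$\wce(\nu)=\sup_{\Vert f\Vert_{\Hp}\le1}\left|\int f\,d\nu-\int f\,d\mu\right|.$$

\begin{prop}[Classical node counts]\label{prop:classical}
Let $\mu\in\bound$ and $M,n\ge1$.
\begin{itemize}
\item[(i)] One always has $N(M)\le M$.
\item[(ii)] If $(\varphi_m)$ is a $T$-system, then $N(2n-1)=n$. The positive quadrature with $n$ nodes that is exact on $\Ha_{2n-1}$ is unique, and its nodes lie in $(a,b)$.
\end{itemize}
\end{prop}

\begin{proof}
The origin is the $\mu$-barycenter of the compact curve $(\varphi_1,\dots,\varphi_M)$, so it lies in the convex hull of that curve. By Fenchel's refinement of Carath\'eodory's theorem, a point in the convex hull of a connected subset of $\R^M$ is a convex combination of at most $M$ of its points \citep{Eggleston}. This gives (i). Statement (ii) is the theorem on lower principal representations of \citet{KS}, in the form given by \citet[Proposition~2]{RLG}.
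\end{proof}

\section{Total positivity of the kernel of $\Hp$}\label{sec:TP}

We approximate $\Hp$ by a space of splines, and then remove the derivatives from the norm one at a time. At each step, the minors of the kernel are convex combinations of minors of kernels of lower order. The procedure leads outside the class of polynomial splines, so we first describe a class that it preserves.

\subsection{Blending systems}

We write $If(t)=\int_a^tf(x)\,dx$ and $Jf(t)=\int_t^bf(x)\,dx$.

\begin{defi}[Blending system]
A \emph{blending system} is a totally positive family $B=(B_0,\dots,B_n)$, $n\ge0$, of piecewise continuous functions on $[a,b]$ that are linearly independent in $L^1(a,b)$ and sum to $1$.
\end{defi}

The next lemma uses the integral recursion that defines generalized B-splines; see \citet{BP}. We include a proof, since we need it for an arbitrary totally positive family.

\begin{lem}[Integration]\label{lem:integration}
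Let $(u_1,\dots,u_n)$, $n\ge0$, be a totally positive family of bounded functions, linearly independent in $L^1(a,b)$, with $\int_a^bu_i=1$. Set $F_0=1$, $F_i=Iu_i$ for $1\le i\le n$, and $F_{n+1}=0$. Then the functions $\tilde B_i=F_i-F_{i+1}$, $0\le i\le n$, form a blending system that spans $\{f: f'\in\spn(u_1,\dots,u_n)\}$.
\end{lem}

\begin{proof}
The $\tilde B_i$ sum to $1$ and span the same space as $1,F_1,\dots,F_n$, which has dimension $n+1$. It remains to prove total positivity.

Convolve each $u_i$, extended by zero, with a Gaussian density, restrict the result to $[a,b]$, and renormalize it. By the Cauchy--Binet formula and linear independence, all minors of the new family are positive. As the variance tends to zero, the corresponding $F_i$ converge uniformly. We may therefore assume that all minors of $(u_i)$ are positive.

Let $a<t_1<\dots<t_r<b$, and let $D_0,\dots,D_r$ be the intervals into which these points cut $[a,b]$. Consider the probability measures $U_0=\delta_a$, $U_i=u_i(t)\,dt$ and $U_{n+1}=\delta_b$. For $0\le i\le n+1-r$,
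$$\det\big(U_{i+l}(D_j)\big)_{0\le l,j\le r}=\det\big(\tilde B_{i+l-1}(t_j)\big)_{1\le l,j\le r}.$$
To see this, take cumulative sums of the columns, so that the last column consists of ones, and subtract from each row the next one. The left-hand side is positive. Indeed, a Dirac mass gives a row whose only nonzero entry is a $1$ on the diagonal, and what remains is either empty or the integral of a minor of $(u_i)$ over a product of ordered intervals. Fekete's criterion gives the result in $(a,b)$, and continuity extends it to $[a,b]$.
\end{proof}

The constant $2$ comes from the following inequality. The functions $\omega_j$ are modelled on the weights in alternating variance expansions \citep{Papathanasiou,HK,ERS}.

\begin{lem}[Comparison of successive weights]\label{lem:omega}
Let $B$ be a blending system and fix $i$. Set $\beta=B_i$, $L=\sum_{l<i}B_l$, $R=\sum_{l\ge i}B_l=1-L$, and
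\begin{equation}\label{eq:omega}
\omega_j=(J^j\beta)(I^jR)+(J^jL)(I^j\beta),\qquad j\ge0.
\end{equation}
Then $\omega_0=\beta$, and $0\le\omega_{j+1}(t)\le(t-a)(b-t)\,\omega_j(t)$ for all $j\ge0$ and $t\in[a,b]$.
\end{lem}

\begin{proof}
Clearly $\omega_0=\beta$ and $\omega_j\ge0$. Let $j\ge1$ and $u\ge0$. Then $I^ju$ is nondecreasing, so $I^{j+1}u(t)\le(t-a)I^ju(t)$. Likewise $J^{j+1}u(t)\le(b-t)J^ju(t)$. This proves the inequality for $j\ge1$.

For $j=0$, it is enough to show that
\begin{equation}\label{eq:three}
\beta(z)R(y)+L(z)\beta(y)\le\beta(t)\qquad\text{for }y<t<z,
\end{equation}
and to integrate over $y$ and $z$. Summing $2\times2$ minors of $B$, we obtain
$$\beta(z)R(t)\le\beta(t)R(z),\qquad \beta(y)L(t)\le\beta(t)L(y),\qquad R(y)\le R(t)\le R(z).$$
If $0<R(t)<1$, the left-hand side of~\eqref{eq:three} is therefore at most
$$\beta(t)\left(\frac{R(y)R(z)}{R(t)}+\frac{L(y)L(z)}{L(t)}\right)
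=\beta(t)\left(1-\frac{(R(t)-R(y))(R(z)-R(t))}{R(t)L(t)}\right)\le\beta(t).$$
If $R(t)=0$, then $R(y)=\beta(y)=0$. If $R(t)=1$, then $L(z)=0$ and $\beta(z)\le\beta(t)$. So~\eqref{eq:three} holds in all cases.
\end{proof}

\subsection{Removing one derivative}

\begin{defi}[Admissible form]
Let $B$ be a blending system, $0\le d\le p$, and $S_d(B)=\{f\in H^d(a,b):f^{(d)}\in\spn B\}$. This space contains $\Pi_d$. A symmetric bilinear form $\Gamma$ on $S_d(B)$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] $\Gamma(f,g)=\langle f,g\rangle_d$ for all $f\in S_d(B)$ and $g\in\Pi_d$;
\item[(A2)] $\Gamma(J^dB_i,I^dB_l)=0$ whenever $i<l$.
\end{itemize}
Its \emph{leading coefficients} are the numbers $\kappa_i=(-1)^d\,\Gamma(J^dB_i,I^dB_i)$.
\end{defi}

We will use the conditions
\begin{equation}\label{eq:cond}
(b-a)^2\gamma_{k-1}\le4\gamma_k .
\end{equation}

\begin{lem}[Formula for the leading coefficients]\label{lem:kappa}
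If $\Gamma$ is admissible on $S_d(B)$, then, with the notation~\eqref{eq:omega},
$$\kappa_i=\int_a^b\sum_{j=0}^d(-1)^j\gamma_{d-j}\,\omega_j\,d\mu .$$
In particular, $\kappa_i\ge0$ if~\eqref{eq:cond} holds for $1\le k\le d$.
\end{lem}

\begin{proof}
By (A1), the symmetric form $E=\Gamma-\langle\cdot,\cdot\rangle_d$ vanishes when one of its arguments lies in $\Pi_d$. Hence $E(f,g)=e(f^{(d)},g^{(d)})$, where $e$ is a symmetric form on $\spn B$ with $e(\cdot,1)=0$. Since $L+R=1$, we have $e(\beta,R)+e(L,\beta)=0$. This means that
$$\Gamma(J^d\beta,I^dR)+\Gamma(J^dL,I^d\beta)=\langle J^d\beta,I^dR\rangle_d+\langle J^dL,I^d\beta\rangle_d .$$
By (A2), the left-hand side equals $(-1)^d\kappa_i$. The right-hand side equals $\sum_{k=0}^d(-1)^k\gamma_k\int\omega_{d-k}\,d\mu$. This is the formula.

Finally, $(t-a)(b-t)\le(b-a)^2/4$. By Lemma~\ref{lem:omega} and~\eqref{eq:cond}, the nonnegative terms $\gamma_{d-j}\omega_j(t)$ are nonincreasing in $j$, so their alternating sum is nonnegative.
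\end{proof}

\begin{prop}[Kernels of admissible forms]\label{prop:induction}
Assume~\eqref{eq:cond} for $1\le k\le d-1$. Let $\Gamma$ be an admissible form on $S_d(B)$ with nonnegative leading coefficients. Then $\Gamma$ is positive definite, and the reproducing kernel of $(S_d(B),\Gamma)$ is totally positive.
\end{prop}

\begin{proof}
We argue by induction on $d$. For $d=0$, the form $\Gamma$ is diagonal in the basis $B$, with entries $\kappa_i=\gamma_0\int B_i\,d\mu>0$. Its kernel $\sum_iB_i(x)B_i(y)/\kappa_i$ is totally positive by the Cauchy--Binet formula.

Let $d\ge1$. Define linear forms $c_i$ by $f^{(d)}=\sum_ic_i(f)B_i$, and set
$$\Gamma_0(f,g)=\Gamma(f,g)-\sum_i\kappa_i\,c_i(f)c_i(g).$$
By (A2) and the definition of $\kappa_i$,
\begin{equation}\label{eq:local}
\Gamma_0(J^dB_i,I^dB_l)=0\qquad\text{whenever }i\le l.
\end{equation}
For a set $A$ of indices, possibly empty, let $S^A=\{f\in S_d(B):c_i(f)=0\text{ for }i\notin A\}$. Let $u_1,\dots,u_m$ be the functions $B_i$, $i\in A$, taken in order and normalized to have integral $1$. Lemma~\ref{lem:integration} gives a blending system $\tilde B$ such that $S^A=S_{d-1}(\tilde B)$.

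We claim that $\Gamma_0$ is admissible on $S_{d-1}(\tilde B)$. If $g\in\Pi_{d-1}$, then $g^{(d)}=0$, so $\Gamma_0(f,g)=\langle f,g\rangle_d=\langle f,g\rangle_{d-1}$. This is (A1). Next let $0\le i<l\le m$. With the convention $u_0=u_{m+1}=0$, we have
$$\tilde B_i=Ju_{i+1}-Ju_i,\qquad \tilde B_l=Iu_l-Iu_{l+1}.$$
Since $i+1\le l$, identity~\eqref{eq:local} gives $\Gamma_0(J^{d-1}\tilde B_i,I^{d-1}\tilde B_l)=0$. This is (A2).

The leading coefficients of this admissible form are nonnegative by Lemma~\ref{lem:kappa}. By induction, $\Gamma_0$ is positive definite on each $S^A$, and the kernel $K^A$ of $(S^A,\Gamma_0)$ is totally positive. Taking all indices in $A$ shows that $\Gamma_0$, and hence $\Gamma$, is positive definite on $S_d(B)$.

It remains to put back the terms $\kappa_ic_i^2$. Consider a Euclidean space of functions with kernel $G$, and a nonzero linear form $c$ with representer $v$. Adding $\kappa c^2$ to the squared norm, with $\kappa\ge0$, changes the kernel to
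$$G(x,y)-\theta\,\frac{v(x)v(y)}{c(v)},\qquad \theta=\frac{\kappa\, c(v)}{1+\kappa\, c(v)}\in[0,1).$$
The value $\theta=1$ gives the kernel of the subspace $\{c=0\}$. The perturbation has rank one, so every minor is affine in $\theta$ and is a convex combination of its values at $\theta=0$ and $\theta=1$. Applying this to each $c_i$ in turn, we find that every minor of the kernel of $\Gamma$ is a convex combination of the corresponding minors of the $K^A$. It is therefore nonnegative.
\end{proof}

\subsection{Main result}

\begin{thm}[Total positivity of Sobolev kernels]\label{thm:TP}
Let $p\ge1$ and $\mu\in\bound$. If $(b-a)^2\gamma_{k-1}\le4\gamma_k$ for $1\le k\le p-1$, then $K_\gamma$ is totally positive on $[a,b]^2$. In particular, the kernel of $\Hp$ with its usual norm is totally positive whenever $b-a\le2$.
\end{thm}

\begin{proof}
Partition $[a,b]$ into $2^r$ equal cells with endpoints $t_i$, and let $B$ be the blending system formed by their indicator functions. Then $S_p(B)$ is a space of splines of degree $p$. The form $\Gamma=\langle\cdot,\cdot\rangle_p$ is admissible on it, because $J^pB_i$ vanishes to the right of the $i$th cell and $I^pB_l$ vanishes to the left of the $l$th cell. For the same reason,
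$$\kappa_i=\int_{t_i}^{t_{i+1}}\sum_{j=0}^p(-1)^j\gamma_{p-j}\frac{(t-t_i)^j(t_{i+1}-t)^j}{j!^2}\,d\mu(t),$$
which is positive for large $r$. By Proposition~\ref{prop:induction}, the kernel of $S_p(B)$ is then totally positive. These spline spaces increase with $r$ and their union is dense in $\Hp$, so their kernels converge pointwise to $K_\gamma$.
\end{proof}

\begin{rem}
The length of the interval matters because~\eqref{eq:norm} fixes a unit of length. For the norm with length scale $\tau$, that is $\gamma_k=\tau^{2k}$, the condition reads $b-a\le2\tau$.
\end{rem}

\section{Poincar\'e quadrature in $\Hp$}\label{sec:quad}

\subsection{Existence and uniqueness}

\begin{thm}[Poincar\'e quadrature of order $p$]\label{thm:quad}
Assume that $p\le2$ or $b-a\le2$, and let $\mu\in\bound$. Then the eigenvalues $\lambda_m$ are simple and the Mercer basis is a $T$-system. Consequently, for each $n\ge1$, there is a unique positive quadrature $\nu_n$ with $n$ nodes that is exact on $\Ha_{2n-1}$.
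\end{thm}

\begin{proof}
Take $\gamma=(\gamma_0,1,\dots,1)$ with $\gamma_0=\min(1,4/(b-a)^2)$. Under either assumption, Theorem~\ref{thm:TP} shows that $K_\gamma$ is totally positive. The rest is the classical argument \citep{Kellogg,GK}, which we recall in order to cover the endpoints.

On the connected set $\Delta=\{a\le x_1<\dots<x_n\le b\}$, the kernel $\mathbf K(X,Y)=\det(K_\gamma(x_i,y_j))$ is continuous and nonnegative. It is positive for $X=Y$, because evaluations at distinct points are linearly independent on $\Hp$. By~\eqref{eq:Mercer} and the Cauchy--Binet formula, its eigenfunctions in $L^2(\Delta,\mu^{\otimes n})$ are the orthonormal determinants $\det(\varphi_{m_i}(x_j))$, $m_1<\dots<m_n$, with eigenvalues $\prod_i(\gamma_0+\lambda_{m_i})^{-1}$.

Let $\Phi$ be one of these determinants belonging to the largest eigenvalue $\Lambda$. Since $\mathbf K\ge0$, the function $|\Phi|$ also maximizes the Rayleigh quotient. Hence, by continuity,
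$$\Lambda|\Phi(X)|=\int_\Delta\mathbf K(X,Y)|\Phi(Y)|\,d\mu^{\otimes n}(Y)\qquad\text{for all }X\in\Delta.$$
If $\Phi(X)=0$, this forces $\Phi$ to vanish near $X$. The zero set of $\Phi$ is thus open and closed, and so it is empty. The choice $(m_i)=(0,\dots,n-1)$ gives the $T$-system property. If we had $\lambda_{n-1}=\lambda_n$, the choice $(0,\dots,n-2,n)$ would give a second function of constant sign, orthogonal to the first, which is impossible. Proposition~\ref{prop:classical} concludes the proof.
\end{proof}

For $p=1$, the rule $\nu_n$ is the one of \citet{RLG}. We keep the name \emph{Poincar\'e quadrature} for all $p$.

\subsection{Quadrature error}

For Laplace eigenfunctions on manifolds, positivity and exactness imply the optimal rate of convergence \citep{Brandolini}. The same principle holds here.

\begin{prop}[Optimal order]\label{prop:error}
Let $p\ge1$ and $\mu\in\bound$. There is a constant $C=C(p,\mu)$ such that every positive quadrature $\nu$ that is exact on $\Ha_M$, $M\ge1$, satisfies $\wce(\nu)\le CM^{-p}$. Every quadrature with $n$ nodes and real weights has worst-case error at least $C^{-1}n^{-p}$. In particular, under the assumptions of Theorem~\ref{thm:quad}, $\wce(\nu_n)$ has the optimal order $n^{-p}$.
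\end{prop}

\begin{proof}
Write $E=\wce(\nu)$. As $\nu$ is a probability measure, $E\le C$, and we may assume that $M$ is large. Partition $[a,b]$ into cells $D_j$ of equal length $h$, and set $A^2=h^{-1}\sum_j\nu(D_j)^2$.

We first bound $A$. Let $\chi_j\ge0$ be translates of a smooth bump at scale $h$, equal to $1$ on $D_j$ and supported in the concentric interval of length $3h$. The function $g=h^{-1}\sum_j\nu(D_j)\chi_j$ satisfies $\Vert g^{(k)}\Vert\le CAh^{-k}$ for $k\le p$. Hence
$$A^2\le\int g\,d\nu\le\Vert g\Vert+E\Vert g\Vert_{\Hp}\le CA(1+Eh^{-p}).$$

Now let $\Vert f\Vert_{\Hp}\le1$, and let $e$ be the difference between $f$ and its orthogonal projection onto $\Ha_M$. The error of $\nu$ on $f$ equals $\int e\,d\nu$. We have $\Vert e\Vert_{\Hp}\le1$ and $\Vert e\Vert^2\le(1+\lambda_{M+1})^{-1}\le CM^{-2p}$. The last bound follows from the min-max principle and approximation by piecewise polynomials of degree $p-1$ on $\lfloor M/p\rfloor$ equal cells. The interpolation inequality $\Vert e'\Vert\le C\Vert e\Vert^{1-1/p}\Vert e\Vert_{\Hp}^{1/p}$ then gives $\Vert e'\Vert\le CM^{1-p}$. Since $h\sup_{D_j}e^2\le\int_{D_j}e^2+2h\int_{D_j}|ee'|$, the Cauchy--Schwarz inequality yields
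$$\left|\int e\,d\nu\right|\le A\Big(h\sum_j\sup_{D_j}e^2\Big)^{1/2}\le CAM^{-p}(1+Mh)^{1/2}.$$
Combining the two estimates,
$$E\le C(1+Mh)^{1/2}\big(M^{-p}+(Mh)^{-p}E\big).$$
Fix $t$ such that $C(1+2t)^{1/2}t^{-p}\le1/2$. For large $M$ we can choose $h$ with $t\le Mh\le2t$, and the upper bound follows.

The lower bound is standard. Among $2n$ equal cells, at least $n$ have no node in their interior. Put a smooth bump of height $1$ in each of them. The sum vanishes at all nodes, has integral at least $C^{-1}$ and has norm at most $Cn^p$.
\end{proof}

\section{The case of long intervals}\label{sec:long}

All our examples rely on one mechanism. When a weight is sharply peaked, the two sides of the peak interact only through the Taylor polynomial at the peak. The terms of this interaction alternate in sign, and on a long interval the last term dominates.

\subsection{A concentrated Laplace weight}

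Let $\sigma_c(x)=\frac c2e^{-c|x|}$ on $[-\ell,\ell]$. An integration by parts on each half of the interval gives $c\int g^2\sigma_c\le2\int|gg'|\sigma_c$ when $g(0)=0$. Hence
\begin{equation}\label{eq:Hardy}
\int_{-\ell}^\ell(f-f(0))^2\sigma_c\le\frac4{c^2}\int_{-\ell}^\ell f'^2\sigma_c .
\end{equation}

\begin{lem}[Response across the peak]\label{lem:lever}
Fix $q\ge1$, $\ell>0$ and nonzero real numbers $\gamma_0,\dots,\gamma_{q-1}$, and let $\gamma_q=1$. Suppose that, for all large $c$, the function $u_c\in H^q(-\ell,\ell)$ satisfies
\begin{equation}\label{eq:lever}
\sum_{k=0}^q\gamma_k\int_{-\ell}^\ell u_c^{(k)}g^{(k)}\sigma_c=g(-\ell)\qquad\forall g\in H^q(-\ell,\ell).
\end{equation}
Then, uniformly in $y\in[0,\ell]$,
$$\lim_{c\to\infty}u_c(y)=\sum_{k=0}^{q-1}\frac{(-\ell y)^k}{\gamma_k\,k!^2}.$$
\end{lem}

\begin{proof}
The constants below do not depend on $c$. Write $u_c=P+v$, where $P\in\Pi_{q-1}$ is the Taylor polynomial at $0$. Let $w=u_c^{(q)}$, $A=\int|w|\sigma_c$ and $|P|=\max_k|P^{(k)}(0)|$. Set $D_t=[t,\ell]$ for $t>0$ and $D_t=[-\ell,t]$ for $t<0$, so that $\int_{D_t}\sigma_c\le\sigma_c(t)/c$. For $k<q$ we have $|v^{(k)}(x)|\le C\,|\int_0^x|w||$. By Fubini's theorem,
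\begin{equation}\label{eq:small}
\int|v^{(k)}|\sigma_c\le CA/c\qquad(k<q).
\end{equation}

In~\eqref{eq:lever}, take $g(x)=\int_0^x\frac{(x-t)^{q-1}}{(q-1)!}\phi(t)\,dt$ with an arbitrary $\phi\in L^2$. Exchanging the integrals, we find that for almost every $t$,
\begin{equation}\label{eq:w}
\sigma_c(t)|w(t)|\le C\,\mathbf 1_{t<0}+C\sum_{k<q}\int_{D_t}|u_c^{(k)}|\sigma_c .
\end{equation}
Together with~\eqref{eq:small}, this gives $A\le C(1+|P|+A/c)$. Hence $A\le C(1+|P|)$ for large $c$.

Next take $g=x^j/j!$ with $j<q$. Since $\int F\sigma_c=F(0)+O(\Vert F\Vert_{C^1}/c)$, we obtain from~\eqref{eq:small} that
$$\gamma_jP^{(j)}(0)=\frac{(-\ell)^j}{j!}+O\left(\frac{1+|P|}{c}\right).$$
So $|P|$ is bounded, and $P$ converges to the announced polynomial.

Finally, \eqref{eq:w} shows that $A_+=\Vert w\Vert_{L^\infty(0,\ell)}$ is finite and satisfies $A_+\le C(|P|+A_+)/c$. Thus $A_+\to0$, and $v\to0$ uniformly on $[0,\ell]$.
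\end{proof}

\subsection{Lowering the order by means of the density}

Narrow and deep notches in the density allow the high derivatives to jump at little cost. In this way $\Hp$ can imitate a space whose order is smaller and varies along the interval.

\begin{defi}[Model]
Let $p\ge2$. A \emph{model} consists of a bounded piecewise continuous weight $\sigma$ on $[a,b]$ with $\inf\sigma>0$, and a subdivision of $[a,b]$ into finitely many intervals $D$, called pieces, with orders $q_D\in\{1,\dots,p\}$. Of two adjacent pieces, at least one must have order $1$. The space $\Ha_*$ of the model consists of the continuous functions that belong to $H^{q_D}(D)$ on each piece, with
$$\Vert f\Vert_*^2=\sum_D\sum_{k=0}^{q_D}\int_D(f^{(k)})^2\sigma .$$
\end{defi}

The space $\Ha_*$ embeds compactly in $C[a,b]$. We define its kernel $K^*$, its eigenvalues $\lambda_m^*$, its eigenfunctions $\varphi_m^*$ and the spaces $\Ha_M^*$ as before. We also define $N^*(M)$, for the probability measure proportional to $\sigma$. Multiplying a weight by a positive constant changes neither the eigenvalues, nor the eigenspaces, nor the sign of the kernel. We therefore work with unnormalized weights. The next lemma is a variational convergence statement in the sense of \citet{Mosco}.

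\begin{lem}[Realization of a model]\label{lem:realize}
For every model, there are polynomials $\rho_r$, positive on $[a,b]$ and converging to $\sigma$ in $L^1$, with the following properties.
\begin{itemize}
\item[(i)] The kernels of $H^p(\rho_r\,dx)$ converge pointwise to $K^*$.
\item[(ii)] Assume $\lambda_M^*<\lambda_{M+1}^*$. For any choice of the first orthonormal eigenfunctions $\varphi_0^r,\dots,\varphi_M^r$ of $H^p(\rho_r\,dx)$, a subsequence converges uniformly to a basis of $\Ha_M^*$.
\end{itemize}
\end{lem}

\begin{proof}
Denote by $\Vert\cdot\Vert_r$ the norm of $H^p(\rho_r\,dx)$. We construct $\rho_r$ and linear maps $T_r:\Ha_*\to H^p(a,b)$ such that
\begin{align}
\Vert f\Vert_*^2&\le(1+1/r)\Vert f\Vert_r^2 &&\text{for }f\in H^p(a,b),\label{eq:liminf}\\
\Vert T_rf\Vert_r^2&\le(1+1/r)\Vert f\Vert_*^2\quad\text{and}\quad\Vert T_rf-f\Vert_\infty\to0&&\text{for }f\in\Ha_*.\label{eq:limsup}
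\end{align}
Cut each piece into $2^r$ equal cells. Let $\Sigma_r\subset\Ha_*$ consist of the functions that are polynomials of degree at most $q_D$ on each cell of each piece $D$. These finite-dimensional spaces increase, and their union is dense.

Fix $r$, and let $\eta>0$ be small. The constants below may depend on $r$, but not on $\eta$. To each knot $\xi$ interior to a piece of order $q<p$, we attach a \emph{notch}, that is, an interval of length $\eta$ with endpoint $\xi$. To each junction $\xi$ of two pieces, we attach a notch lying in a piece of order $q=1$. Let $\tilde\sigma$ equal $\eta^{2(p-q)-1/2}$ on each notch and $\sigma$ elsewhere. By the Weierstrass theorem, there is a polynomial $\rho_r\ge\tilde\sigma$ with $\int(\rho_r-\tilde\sigma)\le\eta^{2p}$.

Let $f\in H^p(a,b)$, and let $Z$ be the notch at $\xi$. The half cell on the other side of $\xi$ contains no notch, so $|f^{(j)}(\xi)|\le C\Vert f\Vert_r$ for $j<p$. For $k\le q$, Taylor's formula gives
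$$\int_Z(f^{(k)})^2\le C\eta\Vert f\Vert_r^2+2\eta^{2(p-k)}\int_Z(f^{(p)})^2\le C\eta^{1/2}\Vert f\Vert_r^2 .$$
Outside the notches, $\sigma\le\rho_r$. Hence $\Vert f\Vert_*^2\le(1+C\eta^{1/2})\Vert f\Vert_r^2$.

Now let $f\in\Sigma_r$. Near $\xi$, it equals a polynomial $P_1$ on the side of the notch and a polynomial $P_2$ on the other side, and $(x-\xi)^q$ divides $P_2-P_1$. Fix a smooth function $\chi$ equal to $1$ near $0$ and to $0$ near $1$. On each notch, replace $f$ by $P_1+\chi(|x-\xi|/\eta)(P_2-P_1)$. The resulting function $\tilde f$ lies in $H^p(a,b)$ and satisfies $\Vert\tilde f-f\Vert_\infty\le C\eta\Vert f\Vert_*$. On a notch, its derivatives up to order $p$ are bounded by $C\eta^{q-p}\Vert f\Vert_*$. Outside the notches, its derivatives of order greater than $q_D$ vanish. Hence $\Vert\tilde f\Vert_r^2\le(1+C\eta^{1/2})\Vert f\Vert_*^2$.

Let $T_r$ be the orthogonal projection onto $\Sigma_r$ followed by $f\mapsto\tilde f$. Choosing $\eta=\eta(r)$ small enough gives~\eqref{eq:liminf}, \eqref{eq:limsup} and $\rho_r\to\sigma$ in $L^1$.

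By~\eqref{eq:liminf} and~\eqref{eq:limsup}, the dual norms of $\delta_x\pm\delta_y$ converge to their dual norms in $\Ha_*$. Polarization gives (i).

For (ii), the min-max principle applied to $T_r\Ha_m^*$ shows that the eigenvalues satisfy $\limsup_r\lambda_m^r\le\lambda_m^*$. By~\eqref{eq:liminf}, the $\varphi_m^r$ are bounded in $\Ha_*$. Along a subsequence, they converge weakly in $\Ha_*$ and uniformly to functions $\phi_0,\dots,\phi_M$. These are orthonormal in $L^2(\sigma)$ and satisfy $\Vert\phi_m\Vert_*^2\le1+\lambda_m^*$. The numbers $t_j=\sum_{m\le M}(\int\phi_m\varphi_j^*\sigma)^2$ therefore satisfy
$$0\le t_j\le1,\qquad\sum_jt_j=M+1,\qquad\sum_jt_j\lambda_j^*\le\sum_{j\le M}\lambda_j^* .$$
Since $\lambda_M^*<\lambda_{M+1}^*$, this forces $t_j=0$ for all $j>M$.
\end{proof}

\subsection{Sharpness of the length $2$}

\begin{thm}[Threshold for total positivity]\label{thm:sharp}
Let $p\ge2$. The following statements are equivalent.
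\begin{itemize}
\item[(i)] $b-a\le2$.
\item[(ii)] For every $\mu\in\bound$, the kernel of $\Hp$ is totally positive.
\item[(iii)] For every $\mu\in\bound$, the kernel of $\Hp$ is nonnegative.
\end{itemize}
\end{thm}

\begin{proof}
Theorem~\ref{thm:TP} shows that (i) implies (ii), and (ii) implies (iii). If (i) fails, we may assume that $[a,b]=[-\ell,\ell]$ with $\ell>1$. Consider the model with a single piece of order $2$ and weight $\sigma_c$. The function $K^*(-\ell,\cdot)$ solves~\eqref{eq:lever} with $q=2$ and $\gamma_0=\gamma_1=1$. Hence $K^*(-\ell,\ell)\to1-\ell^2<0$ as $c\to\infty$. For large $c$, Lemma~\ref{lem:realize}(i) gives $\mu\in\bound$ with $K(a,b)<0$.
\end{proof}

\subsection{Lower bound on the number of nodes}

We build a chain of heavy blocks joined by light links. For $p=1$, the lowest eigenfunction carried by several identical links changes sign from one link to the next. A block of order $3$ and of length greater than $4$ can reverse this sign. The space $\Ha_M$ then contains, in the limit, a function that is positive on all the links and zero on all the blocks. This forces a node into every block.

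\begin{thm}[Lower bound]\label{thm:lower}
Let $p\ge3$, $s\ge1$ and $M\ge s+2$ be integers, and assume that $b-a>4s$. There is $\mu\in\bound$, with a polynomial density, such that for every Mercer basis of $\Hp$,
$$N(M)\ge\left\lfloor\frac{M+s}2\right\rfloor+1 .$$
\end{thm}

\begin{proof}
Since $N(M)\ge N(M-1)$, we may assume that $M+s$ is even. Set $n=(M+s)/2+1$, so that $n\ge s+2$.

\medskip\noindent\emph{Step 1: the model.}
Choose $\ell>2$ with $2s\ell<b-a$. Then choose $\delta>0$ so small that $2s\ell+\frac32n\delta<b-a$ and that $\lambda=\pi^2/\delta^2$ satisfies
\begin{equation}\label{eq:sign}
-\frac1\lambda-\ell^2+\frac{\ell^4}4>0 .
\end{equation}
Divide $[a,b]$ into consecutive intervals $W_1,V_1,W_2,\dots,V_{n-1},W_n$, where the \emph{blocks} $W_j$ are closed and the \emph{links} $V_j$ are open. The links $V_1,\dots,V_{s+1}$ have length $\delta$, and the other $n-s-2$ links have length $3\delta/2$. The blocks $W_2,\dots,W_{s+1}$ have length $2\ell$, and the other blocks share the remaining length equally. We write $W$ and $V$ for the unions of the blocks and of the links.

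The links have order $1$ and constant weight $\eps$. Each block has order $3$ and weight $\sigma(x)=\frac c2e^{-c|x-x_j|}$, where $x_j$ is its center. By~\eqref{eq:Hardy}, a block taken alone has the simple eigenvalue $0$, and its other eigenvalues are at least $c^2/4$. So, if $c^2/4>\lambda$, problem~\eqref{eq:lever} with $q=3$ and $(\gamma_0,\gamma_1,\gamma_2)=(-\lambda,1,1)$ has a unique solution $u_c$. By Lemma~\ref{lem:lever} and~\eqref{eq:sign}, we can fix $c$ such that
\begin{equation}\label{eq:c}
c^2/4>\lambda\qquad\text{and}\qquad u_c(\ell)>0 .
\end{equation}
From now on only $\eps$ varies, and it tends to $0$.

\medskip\noindent\emph{Step 2: the eigenvalues.}
We have $\Ha_*=\mathcal U\oplus\mathcal V$, where $\mathcal U$ consists of the functions that are affine on each link, and $\mathcal V$ of those that vanish on $W$. For $u,\tilde u\in\mathcal U$, set
$$(u,\tilde u)=\int_Wu\tilde u\,\sigma,\qquad\mathcal E(u,\tilde u)=\sum_{k=1}^3\int_Wu^{(k)}\tilde u^{(k)}\sigma,\qquad\Vert u\Vert_{\mathcal U}^2=(u,u)+\mathcal E(u,u).$$
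Note that $\int_V(u^2+u'^2)\le C\Vert u\Vert_{\mathcal U}^2$, and that $\int_Vu'v'=0$ for $v\in\mathcal V$. The Rayleigh quotient of $u+\eps^{-1/2}v$ is
$$\frac{\mathcal E(u,u)+\eps\int_Vu'^2+\int_Vv'^2}{(u,u)+\int_V(\sqrt\eps\,u+v)^2}.$$
The numerator and the denominator converge, uniformly on bounded subsets of $\mathcal U\oplus\mathcal V$, to their values at $\eps=0$. The sum of these values is the square of a Hilbert norm on $\mathcal U\oplus\mathcal V$. By the min-max principle, the eigenvalues $\lambda_m^*$ converge, with multiplicity, to the eigenvalues of the separate blocks together with the Dirichlet eigenvalues of the links. The limits that lie in $[0,\lambda]$ are
$$0\quad(n\text{ times}),\qquad 4\lambda/9\quad(n-s-2\text{ times}),\qquad\lambda\quad(s+1\text{ times}).$$
Since $n+(n-s-2)=M$, the eigenvalues that tend to $\lambda$ are exactly $\lambda_M^*,\dots,\lambda_{M+s}^*$.

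\medskip\noindent\emph{Step 3: the eigenfunctions.}
Let $m\le M+s$ and $\theta=\lambda_m^*$. Write the corresponding eigenfunction as $u+v$, rescaled so that $\Vert u\Vert_{\mathcal U}^2+\int_Vv^2=1$. It satisfies
\begin{align}
\int_Vv'\tilde v'&=\theta\int_V(u+v)\tilde v&&\forall\tilde v\in\mathcal V,\label{eq:E1}\\
\mathcal E(u,\tilde u)-\theta\,(u,\tilde u)&=\eps\Big(\theta\int_V(u+v)\tilde u-\int_Vu'\tilde u'\Big)&&\forall\tilde u\in\mathcal U.\label{eq:E2}
\end{align}
Two distinct eigenfunctions $u+v$ and $\hat u+\hat v$ of the basis also satisfy
\begin{equation}\label{eq:orth}
(u,\hat u)+\eps\int_V(u+v)(\hat u+\hat v)=0 .
\end{equation}
By~\eqref{eq:E1}, $v$ is bounded in $H^1$. We restrict $\eps$ to a sequence along which $u$ and $v$ converge, weakly in $H^1$ and uniformly, for every $m\le M+s$.

Suppose that $\theta\to0$. Then~\eqref{eq:E1} gives $v\to0$, and~\eqref{eq:E2} gives $\mathcal E(u,u)\to0$. The $n$ limits are therefore constant on each block, and by~\eqref{eq:orth} they are orthonormal for $(\cdot,\cdot)$. Their span thus contains the functions $h_1,\dots,h_n\in\mathcal U$, where $h_j$ equals $1$ on $W_j$ and $0$ on the other blocks.

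Suppose that $\theta$ tends to $4\lambda/9$ or to $\lambda$. Neither value is an eigenvalue of a block, so~\eqref{eq:E2} gives $\Vert u\Vert_{\mathcal U}=O(\eps)$. By~\eqref{eq:E1} and~\eqref{eq:orth}, the limits are Dirichlet eigenfunctions of the links and are orthonormal in $L^2(V)$. Let $e_j\ge0$ be the first Dirichlet eigenfunction of $V_j$, normalized in $L^2(V_j)$ and extended by zero. The limits for $4\lambda/9$ span the same space as $e_{s+2},\dots,e_{n-1}$. The limits for $\lambda$ have the form $\sum_{j\le s+1}z_je_j$, and the $s+1$ vectors $z$ form an orthonormal basis of $\R^{s+1}$.

\medskip\noindent\emph{Step 4: the splitting of the eigenvalue $\lambda$.}
For $l\le s+1$, define $g_l\in\mathcal U$ by
$$\mathcal E(g_l,\tilde u)-\lambda\,(g_l,\tilde u)=\int_Ve_l\tilde u\qquad\forall\tilde u\in\mathcal U,$$
and let $Q$ be the symmetric matrix $Q_{jl}=\int_Ve_jg_l$, $1\le j,l\le s+1$. If $\theta\to\lambda$, then~\eqref{eq:E2} shows that $u/\eps\to\lambda\sum_lz_lg_l$ in $\mathcal U$. Taking $\tilde v=e_j$ in~\eqref{eq:E1}, we get
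$$\frac{\lambda-\theta}{\eps}\int_Vve_j=\frac\theta\eps\int_Vue_j\longrightarrow\lambda^2(Qz)_j .$$
Since $z\ne0$, the ratio $(\lambda-\theta)/(\lambda^2\eps)$ has a limit $\tau$, and $Qz=\tau z$. The vectors $z$ thus form an eigenbasis of $Q$. The one that comes from the smallest eigenvalue $\theta=\lambda_M^*$ belongs to the largest eigenvalue of $Q$.

We now compute the off-diagonal entries of $Q$. The function $e_l$ is symmetric on $V_l$, and $\tilde u$ is affine there. So $\int_Ve_l\tilde u$ equals $\zeta$ times the sum of the values of $\tilde u$ at the two endpoints of $V_l$, where $\zeta=\frac12\int e_1>0$. Therefore $g_l$ vanishes on all blocks except $W_l$ and $W_{l+1}$. For $l\le s$, its restriction to $W_{l+1}$ is a translate of $\zeta u_c$. It follows that $Q$ is tridiagonal, and by~\eqref{eq:c},
$$Q_{l+1,l}=\zeta^2u_c(\ell)>0\qquad(1\le l\le s).$$
By the Perron--Frobenius theorem, applied to $Q$ plus a large multiple of the identity, the largest eigenvalue of $Q$ is simple and has an eigenvector $z$ with positive entries. Hence $\lambda_M^*<\lambda_{M+1}^*$ for small $\eps$ in our sequence. Moreover, $\Ha_M^*$ contains functions that converge uniformly to each of $h_1,\dots,h_n$, and to
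$$\psi=\sum_{j\le s+1}z_je_j+\sum_{j\ge s+2}e_j .$$
The function $\psi$ is positive on $V$ and vanishes on $W$.

\medskip\noindent\emph{Step 5: counting the nodes.}
As $\eps\to0$, the probability measure of the model converges to a measure $\mu_0$ that is carried by $W$ and gives positive mass to each block. Suppose that $N^*(M)\le n-1$ for infinitely many $\eps$ in our sequence. The corresponding quadratures have a weak limit point $\nu$, which is a probability measure with at most $n-1$ atoms. Passing to the limit in the exactness relations gives $\int\psi\,d\nu=\int\psi\,d\mu_0=0$, so $\nu$ is carried by $W$. It also gives
$$\nu(W_j)=\int h_j\,d\nu=\int h_j\,d\mu_0=\mu_0(W_j)>0\qquad(1\le j\le n).$$
This requires $n$ atoms, a contradiction. We can therefore fix $\eps$ such that $\lambda_M^*<\lambda_{M+1}^*$ and $N^*(M)\ge n$.

Finally, apply Lemma~\ref{lem:realize} to this model. Suppose that, for every $r$, some Mercer basis for the normalized density $\rho_r/\int\rho_r$ had $N(M)\le n-1$. By part (ii) of the lemma, a weak limit point of the corresponding quadratures would be exact on $\Ha_M^*$ and would have at most $n-1$ nodes. This is impossible, so one of these densities has the required property.
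\end{proof}

Taking $s=1$ and $s=M-2$, and using Proposition~\ref{prop:classical}(i), we obtain the two extreme cases.

\begin{cor}\label{cor:extreme}
Let $p\ge3$.
\begin{itemize}
\item[(i)] If $b-a>4$, then for each $n\ge2$ there is $\mu\in\bound$ for which no positive quadrature with at most $n$ nodes is exact on $\Ha_{2n-1}$.
\item[(ii)] If $M\ge3$ and $b-a>4(M-2)$, then $\max_{\mu\in\bound}N(M)=M$.
\end{itemize}
\end{cor}

\begin{rem}
Theorem~\ref{thm:quad} and Corollary~\ref{cor:extreme} show that the Poincar\'e quadrature of $\Hp$ exists for all intervals, all $\mu\in\bound$ and all $n$ if and only if $p\le2$. Step~5 uses the positivity of the weights, and we make no claim about quadratures with weights of both signs.
\end{rem}

\subsection{Loss of the $T$-system property}

A single block shows that the $T$-system property can already fail on shorter intervals.

\begin{prop}[A first eigenfunction that is not monotone]\label{prop:Tfail}
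Let $p\ge3$ and $b-a>2\sqrt2$. There is $\mu\in\bound$ such that $\varphi_1$ is not monotone. In particular, the Mercer basis of $\Hp$ is not a $T$-system.
\end{prop}

\begin{proof}
Write $b-a=\delta+2\ell$ with $\delta>0$ and $\ell>\sqrt2$, and set $\lambda=\pi^2/(4\delta^2)$. Consider the model made of a link $V=[a,a+\delta)$, of order $1$ and weight $\eps$, followed by a block of length $2\ell$ as above. Let $u_c$ solve~\eqref{eq:lever} with $q=3$ and $(\gamma_0,\gamma_1,\gamma_2)=(-\lambda,1,1)$. By Lemma~\ref{lem:lever}, $u_c$ converges on $[0,\ell]$ to the parabola $-1/\lambda-\ell y+\ell^2y^2/4$, whose minimum is at $y=2/\ell<\ell$. We fix $c>2\sqrt\lambda$ such that $u_c$ is not monotone.

We repeat Steps 2 and 3 of the previous proof, where $\mathcal U$ now consists of the functions that are constant on $V$. The link has a free left end, so its eigenvalues are $(2j-1)^2\lambda$, $j\ge1$. Thus $\lambda_1^*\to\lambda$ and $\lim\lambda_2^*>\lambda$. For the eigenfunction $u+v$ of $\lambda_1^*$, we have $u=O(\eps)$, and along a sequence $v$ converges, up to sign, to the positive first eigenfunction $e$ of the link. By~\eqref{eq:E2}, $u/\eps$ converges uniformly on the block to a translate of $\pm\lambda(\int_Ve)\,u_c$. Hence, for some small $\eps$, we have $\lambda_1^*<\lambda_2^*$ and $\varphi_1^*$ is not monotone.

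A uniform limit of monotone functions is monotone. So, by Lemma~\ref{lem:realize}(ii), $\varphi_1^r$ is not monotone for some $r$. It then takes the same value at two points, and the corresponding determinant of $(\varphi_0^r,\varphi_1^r)$ vanishes.
\end{proof}

\begin{thebibliography}{}

\bibitem[Bister and Prautzsch(1997)]{BP}
Bister, D. and H.~Prautzsch (1997).
\newblock A new approach to Tchebycheffian B-splines.
\newblock In {\em Curves and Surfaces with Applications in CAGD}. Vanderbilt University Press.

\bibitem[Brandolini et~al.(2014)]{Brandolini}
Brandolini, L., C.~Choirat, L.~Colzani, G.~Gigante, R.~Seri, and G.~Travaglini (2014).
\newblock Quadrature rules and distribution of points on manifolds.
\newblock {\em Ann. Sc. Norm. Super. Pisa Cl. Sci.}~{\em 13}. arXiv:1012.5409.

\bibitem[Cabada and Saavedra(2017)]{CS}
Cabada, A. and L.~Saavedra (2017).
\newblock Characterization of constant sign Green's function of a two point boundary value problem by means of spectral theory.
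\newblock arXiv:1704.00644.

\bibitem[Eggleston(1958)]{Eggleston}
Eggleston, H.~G. (1958).
\newblock {\em Convexity}.
\newblock Cambridge University Press.

\bibitem[Ernst et~al.(2019)]{ERS}
Ernst, M., G.~Reinert, and Y.~Swan (2019).
\newblock On infinite covariance expansions.
\newblock arXiv preprint.

\bibitem[Gantmacher and Krein(2002)]{GK}
Gantmacher, F.~R. and M.~G. Krein (2002).
\newblock {\em Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}.
\newblock AMS Chelsea.

\bibitem[Houdr\'e and Kagan(1995)]{HK}
Houdr\'e, C. and A.~Kagan (1995).
\newblock Variance inequalities for functions of Gaussian variables.
\newblock {\em J. Theoret. Probab.}~{\em 8}, 23--30.

\bibitem[Karlin(1968)]{Karlin68}
Karlin, S. (1968).
\newblock {\em Total Positivity}, Volume~I.
\newblock Stanford University Press.

\bibitem[Karlin(1971)]{Karlin71}
Karlin, S. (1971).
\newblock Total positivity, interpolation by splines, and Green's functions of differential operators.
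\newblock {\em J. Approx. Theory}~{\em 4}, 91--112.

\bibitem[Karlin and Studden(1966)]{KS}
Karlin, S. and W.~J. Studden (1966).
\newblock {\em Tchebycheff Systems: With Applications in Analysis and Statistics}.
\newblock Interscience.

\bibitem[Karvonen et~al.(2019)]{KKS}
Karvonen, T., M.~Kanagawa, and S.~S\"arkk\"a (2019).
\newblock On the positivity and magnitudes of Bayesian quadrature weights.
\newblock {\em Stat. Comput.}~{\em 29}. arXiv:1812.08509.

\bibitem[Kellogg(1918)]{Kellogg}
Kellogg, O.~D. (1918).
\newblock Orthogonal function sets arising from integral equations.
\newblock {\em Amer. J. Math.}~{\em 40}, 145--154.

\bibitem[Leighton and Nehari(1958)]{LN}
Leighton, W. and Z.~Nehari (1958).
\newblock On the oscillation of solutions of self-adjoint linear differential equations of the fourth order.
\newblock {\em Trans. Amer. Math. Soc.}~{\em 89}, 325--377.

\bibitem[Mosco(1969)]{Mosco}
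Mosco, U. (1969).
\newblock Convergence of convex sets and of solutions of variational inequalities.
\newblock {\em Adv. Math.}~{\em 3}, 510--585.

\bibitem[Neumayer et~al.(2026)]{NSU}
Neumayer, S., M.~Sch\"afer, and T.~Ullrich (2026).
\newblock Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature.
\newblock arXiv:2610.32699.

\bibitem[Oettershagen(2017)]{Oettershagen}
Oettershagen, J. (2017).
\newblock {\em Construction of Optimal Cubature Algorithms with Applications to Econometrics and Uncertainty Quantification}.
\newblock Verlag Dr.~Hut.

\bibitem[Papathanasiou(1988)]{Papathanasiou}
Papathanasiou, V. (1988).
\newblock Variance bounds by a generalization of the Cauchy--Schwarz inequality.
\newblock {\em Statist. Probab. Lett.}~{\em 7}, 29--33.

\bibitem[Pinkus(2010)]{Pinkus}
Pinkus, A. (2010).
\newblock {\em Totally Positive Matrices}.
\newblock Cambridge University Press.

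\bibitem[Roustant et~al.(2022)]{RLG}
Roustant, O., N.~L\"uthen, and F.~Gamboa (2022).
\newblock Bayesian quadrature for $H^1(\mu)$ with Poincar\'e inequality on a compact interval.
\newblock arXiv:2207.14564.

\bibitem[Vladimirov(2016)]{Vladimirov}
Vladimirov, A.~A. (2016).
\newblock On the sign-regularity of positive fourth-order differential operators.
\newblock arXiv:1601.05984.

\end{thebibliography}

\end{document}
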